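\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{maintheorem*}{Main Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\mm}{\mathfrak{m}}

\title{Two-window Gabor Phase Retrieval from Any $2M-2$ Time-Frequency Shifts in Odd Prime Dimension $M$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generic frame of $4M-4$ vectors determines every signal in $\CC^M$, up to a global phase, from the magnitudes of its frame coefficients. We show that, when $M$ is an odd prime, multi-window Gabor frames reach this count wherever their time-frequency shifts are placed. We give closed formulas for two windows that do phase retrieval on \emph{every} set $\Lambda$ of at least $2M-2$ shifts. In the same dimensions, $R\geq 2$ generic windows do phase retrieval whenever $R|\Lambda|\geq 4M-4$ for even $R$, or $R|\Lambda|\geq 4M-2$ for odd $R$. For signals in a given subspace of dimension $d\geq 2$, two windows chosen for that subspace and any $2d-2$ shifts suffice. The proofs rest on a unimodular window whose Gabor system reduces, modulo a prime above $M$, to a Vandermonde system. All results concern uniqueness from exact measurements.
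\end{abstract}

\section{Introduction}\label{sec: intro}

Detectors used in diffraction imaging and ptychography record the intensity of a wave but not its phase, and audio signals are often processed through their spectrograms alone. Recovering a signal from data of this kind is called phase retrieval.

For a frame $\Phi=\{\varphi_j\}_{j=1}^N\subset\CC^M$, the data are $\mathcal{A}_\Phi(x)=\{|\langle x,\varphi_j\rangle|^2\}_{j=1}^N$. They do not change when $x$ is multiplied by a unimodular constant, so injectivity of $\mathcal{A}_\Phi$ is always understood up to such a constant. When it holds, $\Phi$ is called \emph{phase retrievable}.

For unstructured frames, the benchmark is $N=4M-4$. Generic frames of this size are phase retrievable \cite{conca}, and explicit ones are known \cite{bodmann}. With $4M-5$ vectors, injectivity fails on a nonempty open set of frames \cite{zli}. Every phase retrievable frame has at least $4M-O(\log M)$ vectors \cite{hmw}, and at least $4M-4$ if $M-1$ is a power of two \cite{conca}. In the applications above, however, the measurement vectors are shifted and modulated copies of a few windows.

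\begin{definition}
Let $\zeta=e^{2\pi i/M}$. For $(k,\ell)\in\ZZ_M\times\ZZ_M$, put $\pi(k,\ell)=M_\ell T_k$, where
$$T_kx(m)=x(m-k),\qquad M_\ell x(m)=\zeta^{\ell m}x(m).$$
The \emph{multi-window Gabor system} with windows $G\subset\CC^M$ and shifts $\Lambda\subset\ZZ_M\times\ZZ_M$ is $(G,\Lambda)=\{\pi(\lambda)v\}_{\lambda\in\Lambda,\,v\in G}$.
\end{definition}

The set $\Lambda$ may be dictated by the instrument, or it may be whatever is left after some samples are lost. This leads to the following question.
\begin{center}
\emph{Can fixed windows do phase retrieval from $4M-4$ measurements, whichever shifts are used?}
\end{center}

The linear counterpart has a positive answer. There are \emph{full spark} windows, for which any $M$ time-frequency shifts form a basis. This was proved for prime $M$ by Lawrence, Pfander, and Walnut \cite{lpw}, and for all $M$ by Malikiosis \cite{malik}. See also \cite{dli} for recent explicit windows.

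For phase retrieval, the injectivity results in \cite{bojarovska,lli,han,bartusel} use on the order of $M^2$ measurements. A linear number of suitably placed measurements determines a generic signal \cite{bce}. For all signals, Salanevich \cite{sal} obtained phase retrievable multi-window Gabor frames with $O(M\log M)$ vectors, building on the polarization method \cite{abfm,bcm,ps}. There $\Lambda$ is a product set, and $O(\log M)$ auxiliary windows are indexed by a set of small Fourier bias. In $L^2(\RR)$, one window never does phase retrieval on a lattice \cite{gl}, while four suitable windows do so on lattices of density at least two \cite{glr,sunzhou}.

\subsection{Main contribution}

We answer the question affirmatively in odd prime dimensions, with two explicit windows. The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The dimension $M$ is an odd prime. The real number $\theta$ is either transcendental or the square root of a positive integer that is not a square modulo $M$.
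\end{assumption}

For $a\in\CC$, consider the truncated binomial series
\begin{equation}\label{eq: psi}
\psi_a(y)=\sum_{j=0}^{M-1}\binom{a}{j}(y-1)^j .
\end{equation}
For $m=0,\dots,M-1$, define
\begin{equation}\label{eq: windows}
g(m)=\prod_{n=1}^{m}\frac{\psi_\theta(\zeta^{n})}{\psi_\theta(\zeta^{-n})},
\quad h(m)=(1+i\zeta^m)\,g(m).
\end{equation}
We will see that the denominators are nonzero and $|g(m)|=1$.

\begin{maintheorem*}
Let $M$ and $\theta$ satisfy Assumption~\ref{ass}, and let $g,h$ be given by \eqref{eq: windows}. Then $(\{g,h\},\Lambda)$ is a phase retrievable frame for every $\Lambda\subset\ZZ_M\times\ZZ_M$ with $|\Lambda|\geq 2M-2$.
\end{maintheorem*}

For $|\Lambda|=2M-2$ these frames have $4M-4$ vectors. By the lower bounds above, this is optimal among all frames up to an additive term $O(\log M)$, and exactly optimal when $M$ is a Fermat prime. We know of no earlier result that reaches this count on an arbitrary set of shifts, even with generic windows.

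For odd prime $M$, we also prove the following.
\begin{itemize}[leftmargin=*]
\item Any number $R\geq2$ of generic windows does phase retrieval on every $\Lambda$ with $R|\Lambda|\geq4M-4$ if $R$ is even, or $R|\Lambda|\geq 4M-2$ if $R$ is odd (Theorem~\ref{thm: generic}).
\item For $1\leq r\leq M$, the measurements given by $r$ generic windows and any $2M-r$ shifts annihilate no nonzero complex matrix of rank at most $r$. No smaller family of linear measurements has this property (Theorem~\ref{thm: generic}).
\item On a given subspace of dimension $d\geq2$, two windows and any $2d-2$ shifts suffice. The windows depend on one real parameter, of which the subspace excludes finitely many values (Theorem~\ref{thm: subspace}).
\end{itemize}

Like the auxiliary windows of \cite{sal,bcm}, the window $h=g+iM_1g$ interferes $g$ with a shifted copy of itself. A similar pair is used on the real line in \cite{clsz}. However, we do not propagate phases along a graph, since an arbitrary $\Lambda$ may contain no pair of neighboring shifts. Instead, we reduce the problem to characteristic $M$, as in proofs of Chebotarev's theorem on roots of unity \cite{frenkel}. The window $g$ is designed so that its $M^2$ shifts become evaluations of polynomials at $M^2$ distinct points of a line. The geometry of $\Lambda$ then plays no role, and only its cardinality matters.

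\subsection{Notation and definitions}

\begin{itemize}[leftmargin=*]
\item A bar denotes entrywise complex conjugation.
\item A property holds for \emph{generic} windows if it holds outside the zero set of a nonzero polynomial in the real and imaginary parts of their entries.
\item The \emph{rank} of a polynomial $F(z,w)$ is the rank of its coefficient matrix.
\item $\tau_zF(z,w)=F(z+1,w)$ and $\Delta_z=\tau_z-1$. The operators $\tau_w$ and $\Delta_w$ act in the same way on the second variable.
\item $(m)_t=m(m-1)\cdots(m-t+1)$, with $(m)_0=1$.
\end{itemize}

It is convenient to treat a window and its conjugate as independent vectors.

\begin{definition}
For $H\in\CC^{M\times M}$ and $v,v'\in\CC^M$, let
$$\mu_\lambda(H;v,v')=\bigl(\overline{\pi(\lambda)}\,v'\bigr)^{\top}H\,\pi(\lambda)v .$$
We say that $(G,\Lambda)$ \emph{annihilates} $H$ if $\mu_\lambda(H;v,\bar v)=0$ for all $v\in G$ and $\lambda\in\Lambda$.
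\end{definition}

We have $\mu_\lambda(xx^*;v,\bar v)=|\langle x,\pi(\lambda)v\rangle|^2$. So if $x_1,x_2$ have the same phaseless measurements, then $x_1x_1^*-x_2x_2^*$ is annihilated. A system that annihilates no nonzero matrix of rank at most two is therefore phase retrievable, and in particular spans $\CC^M$.

We use two standard facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item\label{F1} If $\mathfrak p$ is a prime ideal of a subring $A\subset\CC$, there is a valuation ring $\OO\supset A$ of $\CC$ whose maximal ideal meets $A$ in $\mathfrak p$ \cite[Theorem~10.2]{matsumura}.
\item\label{F2} Over an algebraically closed field, consider homogeneous linear equations in a matrix, with coefficients that are regular functions on a variety $Y$. The points of $Y$ at which there is a nonzero solution of rank at most $r$ form a Zariski closed set. Indeed, projection along a projective variety is a closed map \cite[Theorem~3.12]{harris}.
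\end{enumerate}

\medskip

Section~\ref{sec: full} proves the Main Theorem and the results on generic windows. Section~\ref{sec: priors} treats subspaces and their unions. Section~\ref{sec: discussion} describes what remains open.

\section{Phase retrievable Gabor frames on arbitrary sets of shifts}\label{sec: full}

\subsection{Reduction to polynomials}

By Assumption~\ref{ass}, the ring $\ZZ[\theta]/M\ZZ[\theta]$ is either a polynomial ring over $\mathbb F_M$ or the field $\mathbb F_{M^2}$. So $M\ZZ[\theta]$ is a prime ideal. Using \ref{F1}, fix a valuation ring $\OO\supset\ZZ[\theta]$ of $\CC$ whose maximal ideal $\mm$ meets $\ZZ[\theta]$ in this ideal. Write $\KK=\OO/\mm$, and let $\tilde a\in\KK$ denote the reduction of $a\in\OO$.

The field $\KK$ has characteristic $M$, and $\tilde\theta\notin\mathbb F_M$. Since $\OO$ is integrally closed in $\CC$, it contains $i$ and $\zeta$, and $\KK$ is algebraically closed. From $(\tilde\zeta-1)^M=0$ we get $\tilde\zeta=1$. For $j<M$ the number $j!$ is a unit, so $\binom aj$ is defined for $a$ in $\OO$ or in $\KK$.

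Define
$$u(k,\ell)=\ell-2\tilde\theta k,\qquad b(z)=\left(\binom zj\right)_{j=0}^{M-1}.$$
As $M$ is odd and $\tilde\theta\notin\mathbb F_M$, \emph{the map $u\colon\ZZ_M\times\ZZ_M\to\KK$ is injective}. The entries of $b(z)$ form a basis of the polynomials of degree less than $M$ over $\KK$.

For a polynomial $s(y)$, we define the masked windows
$$g_s(m)=g(m)s(\zeta^m),\qquad g'_s(m)=\overline{g(m)}\,s(\zeta^{-m}).$$
Thus $g=g_1$, $\bar g=g'_1$, $h=g_{1+iy}$, and $\bar h=g'_{1-iy}$.

\begin{lemma}\label{lem: vandermonde}
The window $g$ is well defined and unimodular. There is an invertible matrix $B\in\CC^{M\times M}$ such that, for every $s=\sum_js_jy^j\in\OO[y]$ and every $\lambda$, the vectors
$$B^{-1}\pi(\lambda)g_s\quad\text{and}\quad \bar B^{-1}\overline{\pi(\lambda)}\,g'_s$$
lie in $\OO^M$, and both reduce to $\sum_j\tilde s_j\,b(u(\lambda)+j)$.
\end{lemma}

\begin{proof}
The ring $\mathcal R=\OO[y]/(y^M-1)$ is a free $\OO$-module with basis $(y-1)^j$, $0\leq j<M$. All coordinates and matrices below refer to this basis. The reduction of $\mathcal R$ is $\KK[y]/(y-1)^M$. For $a\in\KK$, let $y^a$ be the element of the latter ring with coordinates $b(a)$. For integer $a$ this is the usual power, and
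\begin{equation}\label{eq: powers}
y^ay^{a'}=y^{a+a'},\quad \sum_{j<M}\binom aj(y^{-1}-1)^j=y^{-a}.
\end{equation}
To see this, read these identities in $\mathbb Q[y]/(y-1)^M$. Their coordinates are polynomials in $a,a'$ with denominators prime to $M$. They hold for all nonnegative integers $a,a'$, hence identically, and hence also over $\KK$.

The polynomial $\psi_\theta(y)$ reduces to $y^{\tilde\theta}$, and multiplication by $y^{\tilde\theta}$ is unipotent. So multiplication by $\psi_\theta(y)$ on $\mathcal R$ has determinant congruent to $1$ modulo $\mm$, and $\psi_\theta(y)$ is a unit of $\mathcal R$. In particular, $\psi_\theta(\zeta^n)\neq0$ for all $n$. Since $\theta$ is real, each factor of $g(m)$ in \eqref{eq: windows} has modulus one. The product of these factors over a full period equals one, so
\begin{equation}\label{eq: ratio}
\frac{g(m-1)}{g(m)}=\frac{\psi_\theta(\zeta^{-m})}{\psi_\theta(\zeta^{m})}\quad\text{for all }m\in\ZZ_M .
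\end{equation}

Let $B_{mj}=g(m)(\zeta^m-1)^j$. This is a Vandermonde matrix with rescaled rows, so it is invertible. It maps the coordinates of a polynomial $s$ to $g_s$, and $\bar B$ maps them to $g'_s$. By \eqref{eq: ratio}, the matrices $B^{-1}M_1B$ and $B^{-1}T_1B$ represent the maps
$$s(y)\mapsto y\,s(y),\qquad s(y)\mapsto\frac{\psi_\theta(y^{-1})}{\psi_\theta(y)}\,s(\zeta^{-1}y).$$
Both maps preserve $\mathcal R$. By \eqref{eq: powers} and $\tilde\zeta=1$, they reduce to multiplication by $y$ and by $y^{-2\tilde\theta}$, respectively. Hence $B^{-1}\pi(\lambda)g_s$ lies in $\OO^M$ and reduces to the coordinate vector of
$$y^{u(\lambda)}\tilde s(y)=\sum_j\tilde s_j\,y^{u(\lambda)+j}.$$

Finally, $\bar B^{-1}\overline{\pi(\lambda)}\bar B$ is the conjugate of $B^{-1}\pi(\lambda)B$. As $\theta$ is real, conjugating the matrices of the two maps only replaces the substitution $y\mapsto\zeta^{-1}y$ by $y\mapsto\zeta y$. This does not change their reductions, which proves the statement for $g'_s$.
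\end{proof}

Let $\PP_d$ be the space of polynomials in $\KK[z,w]$ of degree less than $d$ in each variable.

\begin{lemma}\label{lem: transfer}
Let $H\in\CC^{M\times M}$ be nonzero and of rank at most $r$. There is a nonzero $F\in\PP_M$ of rank at most $r$ such that, for all $s,s'\in\OO[y]$ and all $\lambda$, the equality $\mu_\lambda(H;g_s,g'_{s'})=0$ implies
$$\bigl(\tilde s(\tau_z)\,\tilde s'(\tau_w)F\bigr)\bigl(u(\lambda),u(\lambda)\bigr)=0 .$$
\end{lemma}

\begin{proof}
Put $K=B^*HB$. Since $\OO$ is a valuation ring, we can rescale $H$ so that all entries of $K$ lie in $\OO$ and one of them equals $1$. Then $\tilde K\neq0$. Its minors of order $r+1$ vanish, since those of $K$ do. Thus
$$F(z,w)=b(w)^\top\tilde K\,b(z)$$
is nonzero and has rank at most $r$. We have $\mu_\lambda(H;g_s,g'_{s'})=c'^{\top}Kc$, where $c=B^{-1}\pi(\lambda)g_s$ and $c'=\bar B^{-1}\overline{\pi(\lambda)}g'_{s'}$. By Lemma~\ref{lem: vandermonde}, this number lies in $\OO$ and reduces to
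$$\sum_{j,n}\tilde s_j\,\tilde s'_n\,F\bigl(u(\lambda)+j,\,u(\lambda)+n\bigr),$$
which is the stated expression.
\end{proof}

\subsection{Two explicit windows}

For a nonzero $F\in\PP_M$, we write $S$ for its total degree and $f_m$ for the coefficient of $z^mw^{S-m}$. The indices $m$ lie in $\{0,\dots,M-1\}$, so they are distinct as elements of $\KK$. The next observation is familiar from rank-metric codes and low-rank recovery \cite{roth,forbes}.

\begin{lemma}\label{lem: top}
If $F\neq0$ has rank at most $r$, then at most $r$ of the coefficients $f_m$ are nonzero.
\end{lemma}

\begin{proof}
Let $m_1<\dots<m_q$ be the indices of the nonzero $f_m$. The coefficient of $z^{m_j}w^{S-m_n}$ vanishes for $j>n$, since that monomial has degree greater than $S$. These coefficients therefore form a triangular $q\times q$ submatrix with nonzero diagonal, and $q\leq r$.
\end{proof}

Let $\iota\in\KK$ be the reduction of $i$. In Lemma~\ref{lem: transfer}, the pair $(h,\bar h)$ gives the operator $\DD=(1+\iota\tau_z)(1-\iota\tau_w)$. Expanding, we get
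\begin{equation}\label{eq: D}
\DD-2=(1+\iota)\Delta_z+(1-\iota)\Delta_w+\Delta_z\Delta_w .
\end{equation}

\begin{lemma}\label{lem: two}
Let $2\leq d\leq M$, let $U\subset\KK$ satisfy $|U|\geq2d-2$, and let $F\in\PP_d$ have rank at most two. If $F(z,z)$ and $(\DD F)(z,z)$ vanish on $U$, then $F=0$.
\end{lemma}

\begin{proof}
Suppose that $F\neq0$. Then $1\leq S\leq2d-2$. By \eqref{eq: D}, the polynomial $((\DD-2)F)(z,z)$ has degree at most $S-1<|U|$. It vanishes on $U$, so it is zero. Its coefficient of $z^{S-1}$ gives
\begin{equation}\label{eq: second}
(1-\iota)S\sum_mf_m+2\iota\sum_m m f_m=0 .
\end{equation}

If $S=2d-2$, the only nonzero $f_m$ is $f_{d-1}$. Then \eqref{eq: second} reads $2(d-1)f_{d-1}=0$, which is impossible since $M$ is odd and $0<d-1<M$.

If $S\leq 2d-3$, then $F(z,z)$ also has degree less than $|U|$ and is zero. Hence $\sum_mf_m=0$, and \eqref{eq: second} gives $\sum_mmf_m=0$. By Lemma~\ref{lem: top}, at most two $f_m$ are nonzero. Their indices are distinct in $\KK$, so the two equations force all $f_m$ to vanish. This contradicts the definition of $S$.
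\end{proof}

\begin{theorem}\label{thm: explicit}
If $|\Lambda|\geq2M-2$, then $(\{g,h\},\Lambda)$ annihilates no nonzero complex matrix of rank at most two.
\end{theorem}

\begin{proof}
Suppose that it annihilates such a matrix, and let $F\neq 0$ be given by Lemma~\ref{lem: transfer}. The choices $(s,s')=(1,1)$ and $(s,s')=(1+iy,1-iy)$ show that $F(z,z)$ and $(\DD F)(z,z)$ vanish on $u(\Lambda)$. This set has $|\Lambda|$ elements, as $u$ is injective. Lemma~\ref{lem: two} with $d=M$ gives $F=0$, a contradiction.
\end{proof}

This proves the Main Theorem.

\begin{remark}
The two windows may also be sampled on two unrelated sets, each with at least $2M-1$ elements. In that case $F(z,z)$ and $(\DD F)(z,z)$ vanish identically, and Lemma~\ref{lem: two} applies again. Lemma~\ref{lem: vandermonde} also shows that $g$ has full spark, because any $M$ of the vectors $b(u(\lambda))$ are linearly independent over $\KK$.
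\end{remark}

\subsection{More windows and higher rank}

We now allow any number of windows, so that $\Lambda$ can be small.

\begin{lemma}\label{lem: rank}
Let $1\leq r\leq M$, let $U\subset\KK$ satisfy $|U|\geq2M-r$, and let $F\in\PP_M$ have rank at most $r$. If $(\Delta_z^tF)(z,z)$ vanishes on $U$ for $t=0,\dots,r-1$, then $F=0$.
\end{lemma}

\begin{proof}
Suppose that $F\neq0$. The polynomial $(\Delta_z^tF)(z,z)$ has degree at most $S-t$, so it is zero if $S-t<2M-r$. Its coefficient of $z^{S-t}$ then gives
\begin{equation}\label{eq: moments}
\sum_m(m)_t\,f_m=0 .
\end{equation}
If $S<2M-r$, this holds for all $t<r$. The polynomials $(m)_t$ with $t<r$ span all polynomials in $m$ of degree less than $r$. At most $r$ of the $f_m$ are nonzero, so all of them vanish.

If $S\geq2M-r$, put $q=2M-1-S$, so that $1\leq q<r$. Only the $q$ indices $M-q\leq m<M$ can occur, and \eqref{eq: moments} holds for $t=r-q+j$ with $0\leq j<q$. We have
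$$(m)_{r-q+j}=(m)_{r-q}\,(m-r+q)_j .$$
The first factor is nonzero in $\KK$, since $r-q\leq m<M$. The second factors span the polynomials in $m$ of degree less than $q$. Again all $f_m$ vanish, a contradiction.
\end{proof}

\begin{theorem}\label{thm: generic}
Let $M$ be an odd prime.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Let $1\leq r\leq M$. For a generic set $G$ of $r$ windows and every $\Lambda$ with $|\Lambda|\geq2M-r$, the system $(G,\Lambda)$ annihilates no nonzero complex matrix of rank at most $r$.
\item Let $R\geq2$. For a generic set $G$ of $R$ windows, $(G,\Lambda)$ is a phase retrievable frame for every $\Lambda$ with
$$R|\Lambda|\geq\begin{cases}4M-4,&R\text{ even},\\ 4M-2,&R\text{ odd}.\end{cases}$$
\end{enumerate}
\end{theorem}

The count $r(2M-r)$ in (a) is optimal. The matrices of rank at most $r$ form an algebraic cone of this dimension, so fewer linear equations always have a nonzero solution in it.

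\begin{proof}
There are finitely many sets $\Lambda$, so we may fix one. Put $R=r$ in (a) and $r=2$ in (b). We first complexify, as in \cite{conca}. Let $Z$ be the set of tuples $(v_j,v'_j)_{j=1}^R$ for which some nonzero $H$ of rank at most $r$ satisfies $\mu_\lambda(H;v_j,v'_j)=0$ for all $j$ and all $\lambda\in\Lambda$. By \ref{F2}, $Z$ is Zariski closed. A nonzero polynomial in $(v_j,v_j')$ does not vanish identically after the substitution $v'_j=\bar v_j$. So it suffices to find one tuple outside $Z$.

We use pairs of the form $(g_s,g'_{s'})$, and show that they force the polynomial $F$ of Lemma~\ref{lem: transfer} to be zero. For (a), take $(s,s')=((y-1)^t,1)$ for $0\leq t<r$, and apply Lemma~\ref{lem: rank} with $U=u(\Lambda)$.

For (b), put $A(z)=F(z,z)$ and $D(z)=(\Delta_zF)(z,z)$. Their degrees are at most $2M-2$ and $2M-3$. For $a\in\OO$, Newton's interpolation formula gives
\begin{equation}\label{eq: newton}
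\tilde\psi_a(\tau_z)F(z,w)=F(z+\tilde a,w),\qquad F\in\PP_M .
\end{equation}
Hence the three choices
$$(s,s')=(\psi_a,\psi_a),\quad((y-1)\psi_a,\psi_a),\quad(y\psi_a,\psi_a)$$
force $A$, $D$, and $A+D$, respectively, to vanish on $\tilde a+u(\Lambda)$. Each window pair can thus impose one of these three conditions on any translate of $u(\Lambda)$.

Let $n=|\Lambda|$ and $\nu=\lfloor R/2\rfloor n$. Since $\KK$ is infinite, we can choose $\lfloor R/2\rfloor$ disjoint translates of $u(\Lambda)$. Their union $U$ has $\nu$ elements. If $\nu\geq2M-2$, we make $A$ and $D$ vanish on $U$ and apply Lemma~\ref{lem: rank} with $r=2$. This covers all even $R$.

It remains to treat odd $R$ with $\nu\leq2M-3$. Here $n\leq\nu$, and so
\begin{equation}\label{eq: nu}
2\nu+n\geq4M-2,\qquad \nu\geq(4M-2)/3\geq M .
\end{equation}

\begin{claim}\label{claim: gap}
Let $\alpha,\beta\in\KK[\xi]$ satisfy $\deg\alpha\leq2M-2-\nu$ and $\deg\beta\leq2M-3-\nu$. If $(\xi-1)^n$ divides $P=\xi^\nu\alpha+\beta$, then $\alpha=\beta=0$.
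\end{claim}

\begin{proof}[Proof of Claim~\ref{claim: gap}]
The exponents occurring in $P$ lie in the disjoint intervals $[0,2M-3-\nu]$ and $[\nu,2M-2]$. By \eqref{eq: nu}, these contain $4M-3-2\nu<n$ integers in total.

Suppose that $n\leq M$. Then $2M-3-\nu<\nu-M$ by \eqref{eq: nu}, so these integers are distinct modulo $M$. For $j<n$, the polynomial $(\xi\frac{d}{d\xi})^jP$ vanishes at $1$. This is a Vandermonde system for the coefficients of $P$, and it gives $P=0$.

Suppose that $n>M$. Then $P=(\xi^M-1)Q$, where $\deg Q\leq M-2$ and $(\xi-1)^{n-M}$ divides $Q$. Comparing the terms of degree less than $M$, and those of degree at least $M$, gives $Q=-\beta=\xi^{\nu-M}\alpha$. Thus $(\xi-1)^{n-M}$ divides $\alpha$, while $\deg\alpha\leq3M-3-2\nu<n-M$. Hence $\alpha=\beta=0$.
\end{proof}

For $t\in\KK\setminus\{0\}$, use the $R$ pairs to make $A$ vanish on $U$, $D$ on $t^{-2}+U$, and $A+D$ on $t^{-1}+u(\Lambda)$. Then
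\begin{align*}
A(\xi/t)&=\alpha(\xi)\prod_{\omega\in U}(\xi-t\omega),\\
D(\xi/t)&=\beta(\xi)\prod_{\omega\in U}(1+t^2\omega-t\xi),
\end{align*}
where $\alpha,\beta$ obey the degree bounds of Claim~\ref{claim: gap}. The sum of the two right-hand sides is divisible by the monic polynomial $\prod_{\lambda\in\Lambda}(\xi-1-tu(\lambda))$.

The remainder of this division is a linear function of $(\alpha,\beta)$, and its matrix is polynomial in $t$. By Claim~\ref{claim: gap}, it is injective at $t=0$. It is therefore injective for some $t\neq0$. With that choice $A=D=0$, and Lemma~\ref{lem: rank} gives $F=0$.
\end{proof}

\section{Arbitrary sets of shifts under lower-dimensional priors}\label{sec: priors}

Suppose now that the signal lies in a subspace $W\subset\CC^M$ of dimension $d$. In \cite[Section~III]{sal} it is proposed that $O(d\log d)$ multi-window Gabor measurements then suffice, with windows chosen independently of $W$. Some dependence on $W$ is in fact unavoidable: a system of fewer than $M$ vectors is orthogonal to some $x\neq0$, and it fails on every subspace containing $x$. We show that adjusting one real parameter to $W$ is enough, and that the count is then $4d-4$.

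For $a\in\RR$, let $G_a$ consist of the two windows
$$\psi_a(\zeta^m)\,g(m)\quad\text{and}\quad\psi_a(\zeta^m)\,h(m),\qquad m\in\ZZ_M .$$

\begin{theorem}\label{thm: subspace}
Let $M$ and $\theta$ satisfy Assumption~\ref{ass}, and let $W\subset\CC^M$ be a subspace of dimension $d\geq2$. For all but finitely many $a\in\RR$, the map $\mathcal A_{(G_a,\Lambda)}$ is injective on $W$ for every $\Lambda$ with $|\Lambda|\geq2d-2$.
\end{theorem}

\begin{proof}
We may fix $\Lambda$. Let $\mathcal H$ be the span of the matrices $x_1x_2^*$ with $x_1,x_2\in W$. For $a\in\CC$, consider the two pairs
$$(s,s')=(\psi_a,\psi_a),\quad\bigl((1+iy)\psi_a,\,(1-iy)\psi_a\bigr).$$
Let $Z$ be the set of $a\in\CC$ for which some nonzero $H\in\mathcal H$ of rank at most two satisfies $\mu_\lambda(H;g_s,g'_{s'})=0$ for both pairs and all $\lambda\in\Lambda$. For real $a$, these equations say that $(G_a,\Lambda)$ annihilates $H$. So it suffices to show that $Z$ is finite. By \ref{F2}, $Z$ is Zariski closed in $\CC$, and we only need one point outside it.

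For $H\in\mathcal H$, the columns of $B^*HB$ lie in $B^*W$ and its rows lie in $\overline{B^*W}$. If $V\subset\CC^M$ has dimension $d$, the reduction of $V\cap\OO^M$ has dimension at most $d$, because vanishing minors reduce to vanishing minors. Hence there are $d$-dimensional spaces $X\subset\KK[z]$ and $X'\subset\KK[w]$ of polynomials of degree less than $M$, depending only on $W$, such that the polynomial $F$ built in Lemma~\ref{lem: transfer} lies in $X\otimes X'$.

We next show that distant translates of $X$ approach the space of polynomials of degree less than $d$.

\begin{claim}\label{claim: limit}
There are a cofinite set $Y\subset\KK$ containing $0$ and polynomials $p_0(z;t),\dots,p_{d-1}(z;t)$, with coefficients regular in $t\in Y$, such that $p_j(z;0)=z^j$. For $t\in Y\setminus\{0\}$, they form a basis of $\{x(z+1/t)\colon x\in X\}$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim: limit}]
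Choose a basis of $X$ consisting of monic polynomials $x_1,\dots,x_d$ of distinct degrees $e_1,\dots,e_d<M$. By the binomial theorem,
$$t^{e_n}x_n(z+1/t)=\sum_{j<M}C_{nj}(t)\,t^jz^j,$$
where $C_{nj}\in\KK[t]$ and $C_{nj}(0)=\binom{e_n}{j}$. Let $C(t)$ be the $d\times d$ matrix formed by the columns $j<d$. The $e_n$ are distinct in $\KK$, so $C(0)$ is invertible. Let $Y=\{t\colon\det C(t)\neq0\}$. Apply $C(t)^{-1}$ to the $d$ polynomials above, and divide the $j$th result by $t^j$. This gives
$$p_j(z;t)=z^j+\sum_{n=d}^{M-1}E_{jn}(t)\,t^{n-j}z^n,$$
with $E_{jn}$ regular on $Y$. Since $n>j$ in the sum, $p_j(z;0)=z^j$.
\end{proof}

Let $p'_n(w;t)$ be the corresponding polynomials for $X'$, and shrink $Y$ so that it serves both spaces. For $Q\in\KK^{d\times d}$ and $t\in Y$, put
$$F_{Q,t}(z,w)=\sum_{j,n}Q_{jn}\,p_j(z;t)\,p'_n(w;t).$$
Consider the linear equations in $Q$ which state that $F_{Q,t}(z,z)$ and $(\DD F_{Q,t})(z,z)$ vanish on $u(\Lambda)$. At $t=0$ we have $F_{Q,0}\in\PP_d$, so by Lemma~\ref{lem: two} there is no nonzero solution of rank at most two. By \ref{F2}, the same holds for some $t\in Y\setminus\{0\}$.

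Choose $a\in\OO$ with $\tilde a=1/t$, and suppose that $a\in Z$. Lemma~\ref{lem: transfer} gives a nonzero $F\in X\otimes X'$ of rank at most two. By Claim~\ref{claim: limit}, $F(z+1/t,w+1/t)=F_{Q,t}(z,w)$ for a nonzero $Q$ of the same rank. By \eqref{eq: newton}, this $Q$ solves the equations above. This is a contradiction, so $a\notin Z$.
\end{proof}

In particular, signals of any length $d\geq2$ can be padded with zeros to an odd prime length and then determined from $4d-4$ measurements. The theorem also covers nonlinear priors made of linear pieces.

\begin{corollary}\label{cor: union}
Under Assumption~\ref{ass}, let $\mathcal X\subset\CC^M$ be contained in a countable union of subspaces of dimension at most $d$, where $d\geq1$. For all but countably many $a\in\RR$, the map $\mathcal A_{(G_a,\Lambda)}$ is injective on $\mathcal X$ for every $\Lambda$ with $|\Lambda|\geq4d-2$.
\end{corollary}

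\begin{proof}
Any two of the subspaces lie in a common subspace of dimension between $2$ and $2d$. Apply Theorem~\ref{thm: subspace} to one such subspace for each pair.
\end{proof}

\begin{remark}
Generative priors \cite{hand} are raised as an open direction in \cite{sal}. The range of a ReLU network $\RR^d\to\CC^M$ lies in finitely many complex subspaces of dimension at most $d+1$. By Corollary~\ref{cor: union}, in odd prime dimension it is determined by $8d+4$ two-window measurements, whatever the depth and width of the network.
\end{remark}

\begin{remark}
For sparse signals the windows can be made explicit. Take $\theta$ algebraic. If $W$ is a coordinate subspace, the finite set $Z$ in the proof of Theorem~\ref{thm: subspace} is invariant under all automorphisms of $\CC$ that fix $\mathbb Q(\zeta,i,\theta)$. So $Z$ consists of algebraic numbers. Hence, for every real transcendental $a$, the windows $G_a$ and any $4d-2$ shifts distinguish all $d$-sparse signals up to a global phase.
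\end{remark}

\section{Discussion}\label{sec: discussion}

In odd prime dimension, two explicit windows do phase retrieval with as few measurements as a generic frame, on any set of shifts. Compared with \cite{sal}, this removes the logarithmic factor, the pseudorandom index sets, and the product structure of $\Lambda$. The construction of \cite{sal}, on the other hand, applies to every $M$ and comes with a reconstruction procedure.

Three questions are not answered here. The first is whether a single window can do phase retrieval on every set of $4M-4$ shifts in prime dimension. After reduction, the window $g$ alone sees only $F(z,z)$, which does not determine a polynomial of rank two. The second is whether the count $4M-4$ holds for arbitrary sets of shifts in composite dimension. We use primality both to reduce $\zeta$ to $1$ and to keep the exponents $0,\dots,M-1$ distinct in $\KK$. The third concerns noise. Our argument gives no stability estimate and no efficient algorithm, and it would be useful to know for which sets $\Lambda$ the windows \eqref{eq: windows} are well conditioned.

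\end{document}
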